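# The Exact Privacy of Shuffled Randomized Response with Dummy Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a relay that hides who talks to whom. Each of $n$ sources picks one of $T$ targets and replaces it by a random one with probability $\sigma$. The relay then adds $d$ dummy messages and shuffles. The best known $(\epsilon,\delta)$ guarantee for this algorithm is the privacy blanket bound, which gives the adversary information it does not have. We determine the smallest valid $\delta$ exactly, for all $T\ge3$, $n$ and $d$, under a smallness condition involving only $\sigma$ and $\epsilon$. The worst input sends all other messages to a single third target. We show by examples that some condition is necessary. For arbitrary parameters, we give a bound that never exceeds the blanket bound, together with a finite test that certifies exactness.

## I. Introduction

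In a decentralized computation, the destination of an encrypted message can reveal the data it carries. Ladjel, Anciaux, Bellet and Scerri [1] limit this leakage with an algorithm $\mathcal A_\sigma^{n,d}$ that combines randomized destinations, dummy messages and shuffling. Their main result [1, Theorem 4] is an $(\epsilon,\delta)$-differential privacy (DP) guarantee for it. For $d=0$, the algorithm is shuffled $T$-ary randomized response.

Existing analyses approach the optimal $\delta$ from two sides. Upper bounds tell the adversary which sources answered truthfully. This gives the privacy blanket bound [2], which [1] extends to dummies and estimates by concentration inequalities. Su, Cheng and Wang [5] evaluate the blanket bound precisely and show that no decomposition in their general framework improves it. Lower bounds come from one chosen pair of inputs. Feldman, McMillan and Talwar [4] announced matching bounds for randomized response, but their erratum reopened the gap, and finding the exact amplification is posed as an open problem in [5].

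We work directly with the adversary's true view. Our first contribution is a bound for all parameters that is at least as strong as the exactly evaluated blanket bound (Theorem 1). Our second and main contribution is an exact formula for the optimal $\delta$, under a condition that does not involve $T$, $n$ or $d$ (Theorem 2). Our third contribution is to show that the improvement is strict and that the formula can fail without the condition (Propositions 1 and 2).

Section II sets up the problem, and Sections III and IV state the two theorems. Section V evaluates them, Section VI discusses earlier work and Section VII concludes. The theorems are proved in the appendices.

## II. Problem Definition

### A. Algorithm and Adversary Model

Fix $T\ge3$, $n\ge2$, $d\ge0$, $\sigma\in(0,1)$ and $\epsilon>0$. Each source reports its true target with probability $1-\sigma$, and a uniform element of $[T]$ otherwise. The scrambler adds $d$ independent uniform messages and shuffles. The adversary thus sees a histogram of $N=n+d$ messages. We write
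$$\lambda=1-\sigma,\qquad \gamma=e^\epsilon-1,\qquad \theta=\frac{\lambda T}{\sigma},\qquad \kappa=\frac{\gamma}{\theta},\qquad \eta=\kappa T=\frac{\sigma\gamma}{\lambda}.$$

Neighboring inputs differ in the target of one source. By symmetry, we fix its two values $a\ne b$. The targets $x\in[T]^{n-1}$ of the other sources form the *background*. If $P_a^x$ and $P_b^x$ are the two output laws, the algorithm is $(\epsilon,\delta)$-DP if and only if $\delta\ge\delta^*$, where
$$\delta^*=\max_x\delta_x,\qquad \delta_x=\sum_h\big[P_a^x(h)-e^\epsilon P_b^x(h)\big]_+ .$$
Fix a third target $c$. We call $(c,\dots,c)$ the *canonical background* and denote its value by $\delta_{\rm can}$.

### B. Reducing the Problem to a Single Score

Let $\mathbb P$ describe the execution in which the distinguished source is replaced by one more dummy. Let $\xi_i=1$ if background source $i$ takes the truthful branch, and $\xi_i=0$ otherwise. The remaining $M=N-|\xi|$ messages are uniform and form the *pool*, whose histogram is $B=(B_t)_{t\in[T]}$. The output is $H^x=B+\sum_i\xi_ie_{x_i}$, where $e_t$ is a unit vector.

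Define a score and a finite measure by
$$X=B_a-e^\epsilon B_b-\kappa M,\qquad \nu(\xi,B)=\frac TM\,\mathbb P(\xi,B)\ \propto\ \frac{\theta^{|\xi|}(M-1)!}{\prod_tB_t!}.\tag{1}$$
We write $\nu[W;E]$ for the integral of $W$ over an event $E$.

**Lemma 1.** *For every background $x$ and histogram $h$,*
$$P_a^x(h)-e^\epsilon P_b^x(h)=\lambda\,\nu[X;H^x=h].$$

*Proof.* Given $\xi$, forcing one pool message to equal $t$ multiplies the law of $B$ by $TB_t/M$. A source with target $t$ therefore multiplies it by $\lambda TB_t/M+\sigma$. Take the expression for $a$ minus $e^\epsilon$ times the one for $b$. ∎

Moving the positive part inside the integral gives the blanket bound of [1, Lemma 2]:
$$\delta^*\le\delta_{\rm bl}:=\lambda\,\nu[X_+].$$
Theorem 4 of [1] is an upper estimate of $\delta_{\rm bl}$.

Lemma 1 also gives the canonical value. With $h_o$ the total count outside $\{a,b,c\}$ and $0^0=1$,
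$$\delta_{\rm can}=\lambda\!\!\sum_{h_a+h_b+h_c+h_o=N}\!\left[\sum_{k=0}^{\min(h_c,n-1)}\!\binom{n-1}{k}\frac{\lambda^k\sigma^{n-1-k}(N-k-1)!\,(T-3)^{h_o}}{T^{N-k-1}\,h_a!\,h_b!\,(h_c-k)!\,h_o!}\big(h_a-e^\epsilon h_b-\kappa(N-k)\big)\right]_+ .\tag{2}$$
This sum has $O(nN^3)$ terms, whatever the value of $T$.

## III. A Guarantee for Arbitrary Parameters

A background source with target $a$ hides information that the blanket bound reveals: its truthful message looks the same as a random message that lands on $a$. This effect is measured by
$$\Delta=\mathbb E\left[\xi_1\min\left\{\frac{\lambda T}{M}[-X]_+,\ \frac{\sigma}{B_a+1}[X+1-\kappa]_+\right\}\right]\ge0 .$$

**Theorem 1.** *If $x$ has no entry equal to $a$, then $\delta_x\le\delta_{\rm can}$. Otherwise, $\delta_x\le\delta_{\rm bl}-\Delta$. Consequently,*
$$\delta_{\rm can}\ \le\ \delta^*\ \le\ \max\{\delta_{\rm can},\,\delta_{\rm bl}-\Delta\}\ \le\ \delta_{\rm bl}.$$

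The proof is in Appendix B. Both $\delta_{\rm bl}$ and $\Delta$ are sums over $(M,B_a,B_b)$. The inequality $\delta_{\rm bl}-\Delta\le\delta_{\rm can}$ can therefore be checked with polynomially many operations, and it certifies that (2) is optimal.

## IV. Exact Privacy via the Canonical Background

Our main result needs no computation and holds for every size of input. Let
$$\varrho=\operatorname{dist}\big(e^\epsilon,\{2,3,4,\dots\}\big)\in[0,1].$$

**Theorem 2.** *For every $\bar\epsilon>0$ there is $\eta_0>0$, depending only on $\bar\epsilon$, with the following property. Suppose that $0<\epsilon\le\bar\epsilon$ and*
$$\sigma(e^\epsilon-1)\le\eta_0\,(1-\sigma)^3\varrho .\tag{3}$$
*Then, for all $T\ge3$, $n\ge2$ and $d\ge0$, the algorithm $\mathcal A_\sigma^{n,d}$ is $(\epsilon,\delta)$-DP if and only if $\delta\ge\delta_{\rm can}$.*

Condition (3) covers both usual ways of benefiting from a large crowd. At any fixed sampling rate, it holds for all $\epsilon$ below an absolute constant times $(1-\sigma)^3$. At any fixed $\epsilon$ with $e^\epsilon$ not an integer, it holds for all sufficiently small $\sigma$. There is no restriction on $\delta$.

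*Sketch of proof.* We move the background sources with target $a$ or $b$ to $c$. Compared with this new background, the adversary's optimal test has a gain, because it learns something about the pool size. It also has a loss, because it sees $B_a$ through noise. We bound the gain by $2\eta$ times a sum over the boundary of the test, and charge each boundary term to states where the test errs. Lattice effects may leave no such state next to a boundary term. In that case we shift $(B_a,B_b)$, which changes the fractional part of the score as long as $e^\epsilon$ is not an integer. Appendix C gives the full proof.

**Remark 1 (Size of the constant).** We have not evaluated $\eta_0$, and our proof would give a very small value. For a given moderate choice of parameters, the test of Section III should be used.

## V. Evaluation

Our evaluation is analytical.

### A. Gain over the Blanket Bound

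**Proposition 1.** *Let $\kappa<1$. If $\kappa(n-1)>1$, then $\delta_{\rm can}<\delta_{\rm bl}$. If $d=0$ and $T,\sigma,\epsilon$ are fixed, then $\delta_{\rm bl}/\delta_{\rm can}$ grows exponentially with $n$.*

*Proof.* Let $i=\lfloor\kappa(d+1)\rfloor+1\le d+1$. Under the canonical background, the histogram $ie_a+(N-i)e_c$ arises with $M=d+1$, where $X>0$, and with $M=N$, where $X<0$. This cancellation proves the first claim.

For $d=0$, consider $n$ independent sources with target $c$. Let $W_i$ be $0$ if source $i$ is truthful. Otherwise let it be $1-\kappa$, $-e^\epsilon-\kappa$ or $-\kappa$, according to whether the source reports $a$, $b$ or another target. Let $\bar W_i$ be the expectation of $W_i$ given the report.

On $\{M\ge1\}$, the measure $\nu$ of $(M,B)$ is $T/(\sigma n)$ times the law of the pool of these $n$ sources. Hence
$$\delta_{\rm bl}=\frac\theta n\,\mathbb E\Big[\sum_iW_i\Big]_+,\qquad \delta_{\rm can}=\frac\theta n\,\mathbb E\Big[\sum_i\bar W_i\Big]_+ .$$
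Both variables have negative mean and can be positive. By Cramér's theorem, the $n$-th roots of these quantities tend to $\min_{t>0}\mathbb Ee^{tW_1}$ and $\min_{t>0}\mathbb Ee^{t\bar W_1}$. The second limit is strictly smaller by the conditional Jensen inequality. ∎

This rate can be small. When $\epsilon$ is of order $\sqrt{\log n/n}$, the blanket bound is already tight to leading order [6], and the contribution of Theorem 2 is exactness.

### B. Necessity of a Condition

**Proposition 2.** *We have $\delta^*>\delta_{\rm can}$ in each of the following cases.*

1. *$n=2$, $e^\epsilon\in\{2,3,\dots\}$, $1/\kappa>1$ is not an integer, and $d+1=\lfloor1/\kappa\rfloor$.*
2. *$T=3$, $d=0$, $\sigma=\frac3{r+2}$, $e^\epsilon=2-\frac3{r+3}$ and $n=q(r-1)(r+2)$, for integers $r\ge2$ and $q\ge1$.*

*Proof.* In case 1, take the background $(a)$. A histogram arises from at most two outcomes. When there are two, their scores are $u-\kappa(d+1)$ and $u+1-\kappa(d+2)$ for an integer $u$. Each is positive exactly when $u\ge1$, so $\delta_{(a)}=\delta_{\rm bl}$. For the canonical background, the histogram $e_a+(N-1)e_c$ mixes scores of both signs, so $\delta_{\rm can}<\delta_{\rm bl}$.

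In case 2, condition $\nu$ on the canonical output. If $B_a=B_b=0$, the score is negative. Otherwise $B_c\sim\mathrm{Bin}(n-B_a-B_b,1/r)$, and the conditional mean of $X$ is
$$Y=\tfrac{r+2}{r+3}\,(B_a-2B_b-q).$$
For $x=(a,c,\dots,c)$, the event $\{H^x_a-2H^x_b>q\}$ equals $\{Y>0\}\cup\{Y=0,\ \xi_1=1\}$. Thus $\delta_x\ge\delta_{\rm can}+\lambda\nu[X\xi_1;Y=0]$. Given a canonical output with $Y=0$, the mean of $X\xi_1$ is $\kappa\operatorname{Var}(B_c)/(n-1)$. This is nonnegative, and it is positive when $(B_a,B_b)=(q,0)$. ∎

Case 1 occurs for every $T$ and arbitrarily small $\sigma$, so each integer value $e^\epsilon\ge2$ must be excluded. In case 2, $\sigma\gamma/(\lambda^3\varrho)\to1$ as $r\to\infty$. The linear dependence on $\varrho$ in (3) is therefore optimal, even without dummies and for arbitrarily large $n$.

## VI. Related Work

*Amplification by shuffling.* The first guarantees [11], [12] were improved by the blanket [2] and clone [3], [4] decompositions. Accounting methods appear in [5], [6], [9], [13]; according to [5], the analysis in [13] relies on the step withdrawn in the erratum to [4]. Uniform dummies are analyzed in [1], [10]. Our Lemma 1 is the computation of [1], [2], stopped before any information is revealed.

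*Worst-case inputs.* The canonical background is used for lower bounds in [4]–[6], and its linear likelihood ratio for $d=0$ appears in equivalent form in [14]. Biswas, Jung and Palamidessi [8] compute the privacy of a single count for a fixed dataset. For binary inputs, Shvets [7] shows that constant backgrounds maximize the leading asymptotic term, and notes that this does not identify the maximizer at finite $n$.

*Tools.* Lemma 3 adapts Lehmann's comparison of monotone experiments [15]. Lemma 4 uses a classical moment inequality [16], [17] and the location of the zeros of Laguerre polynomials [18].

## VII. Conclusion

Under condition (3), we replaced the guarantee of [1] by the optimal one, for all $T\ge3$, $n$ and $d$. It remains open to find a practical value of $\eta_0$, to describe the worst background when (3) fails, and to treat $T=2$.

## Appendix A: Key Concepts

The results of this appendix hold for all parameters.

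### A. Monotonicity of the optimal test

**Lemma 2.** *Let $\Lambda=P_a^x/P_b^x$. For every histogram $h$ of $N-1$ messages and every target $t$,*
$$\Lambda(h+e_b)\le\Lambda(h+e_t)\le\Lambda(h+e_a).$$

*Proof.* By symmetry it suffices to prove the first inequality. We use induction on $N\ge1$, allowing any number of background sources and dummies.

Give a source with target $u$ the weights $w(t)=1+\theta\mathbf 1\{t=u\}$, and a dummy the weights $w(t)=1$. Form a matrix with one column for each message of $h$. Its rows are the $N-1$ background sources and dummies, and two rows $\mathsf a,\mathsf b$ with targets $a,b$. Let $q_{ii'}$ be the permanent after deleting rows $i$ and $i'$.

Put $\rho=\Lambda(h+e_b)$ and $f_i=q_{\mathsf bi}-\rho q_{\mathsf ai}$ for $i\ne\mathsf a,\mathsf b$. The ratio $q_{\mathsf bi}/q_{\mathsf ai}$ is the likelihood ratio $\Lambda_{-i}(h)$ of the system without sender $i$. Conditioning on that sender's output shows that $\rho$ is a weighted average of the values $\Lambda_{-i}(h+e_b-e_t)$. By induction, each is at most $\Lambda_{-i}(h)$. Hence $f_i\ge0$. For $N=1$ there is no such $i$.

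Expanding along the added column shows that $P_a^x(h+e_t)-\rho P_b^x(h+e_t)$ is a positive multiple of
$$F(t)=\sum_iw_i(t)f_i+\big(w_{\mathsf a}(t)-\rho w_{\mathsf b}(t)\big)q_{\mathsf{ab}}.$$
Let $F_0=\sum_if_i+(1-\rho)q_{\mathsf{ab}}$. Then
$$0=F(b)=F_0+\theta\Big(\sum_{i:x_i=b}f_i-\rho q_{\mathsf{ab}}\Big)\le(1+\theta)F_0 .$$
So $F(t)\ge F_0\ge0$ for every $t\ne b$. ∎

### B. Merging the other targets

**Lemma 3.** *If $x$ has no entry in $\{a,b\}$, then $\delta_x\le\delta_{\rm can}$.*

*Proof.* We may assume $T\ge4$. The counts $(B_a,B_b)$ are observed. Fix them and put $N'=N-B_a-B_b$. Given $|\xi|=k$, let $Q_k$ be the law of the rest of the histogram. It consists of the targets of a uniform $k$-subset of the background, plus $N'-k$ messages uniform on the $T-2$ remaining targets.

The contribution to $\delta_x$ is $\max_\varphi\sum_kw_kQ_k(\varphi)$, where $\varphi$ ranges over $[0,1]$-valued tests. The weights $w_k$ do not depend on $x$ and have the sign of $X$, which increases with $k$. Choose $k_0$ with $w_k\le0$ for $k<k_0$ and $w_k\ge0$ for $k>k_0$.

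Write $Q_k^c$ for the canonical laws. The ratio $Q^c_{k+1}/Q^c_k=(T-2)(h_c-k)/(N'-k)$ increases with $h_c$. Given a uniform $k$-subset and one further uniform source, $(Q_k,Q_{k+1})$ becomes a translated and relabeled copy of $(Q^c_k,Q^c_{k+1})$. So for any $\varphi$ there are tests $\varphi_k$ with $Q^c_k(\varphi_k)=Q_k(\varphi)$ and $Q^c_{k+1}(\varphi_k)=Q_{k+1}(\varphi)$.

Let $\psi$ be a randomized threshold test on $h_c$, vanishing for $h_c<k_0$, with $Q^c_{k_0}(\psi)=Q_{k_0}(\varphi)$. Put $u_k=Q_k^c(\psi)-Q_k(\varphi)$. The Neyman–Pearson inequality for $\psi$ and $\varphi_k$ gives $u_{k+1}\ge t_ku_k$ for some $t_k\ge0$, with $t_k>0$ when $k<k_0$. Since $u_{k_0}=0$, we get $u_k\ge0$ above $k_0$ and $u_k\le0$ below it. Hence $\sum_kw_ku_k\ge0$. ∎

### C. The posterior pool size

Given $x$, let $x^0$ be obtained by replacing every entry $a$ or $b$ by $c$. Put
$$H^0=H^{x^0},\qquad \bar M=\mathbb E_\nu[M\mid H^0],\qquad Y=B_a-e^\epsilon B_b-\kappa\bar M .$$
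Lemmas 1 and 3 give $\lambda\nu[Y_+]=\delta_{x^0}\le\delta_{\rm can}$.

For $t\notin\{a,b\}$, let $n_t$ be the number of entries of $x^0$ equal to $t$, and let $K_t$ count the truthful sources among them.

**Lemma 4.** *Fix $t\notin\{a,b\}$ and condition $\nu$ on $H^0=h$. Let $p$ be the law of $K_t$, and let $\phi(k)=\mathbb E_\nu[M\mid h,K_t=k]$. In (i) and (ii), let $1\le k\le\min(n_t,h_t)$.*

*(i) We have $0\le\phi(k-1)-\phi(k)\le T$ and $\mathbb E_\nu[M^2\mid h,K_t=k]\le2\phi(k)^2$.*

*(ii) If $h_a+h_b\ge1$, then*
$$\operatorname{Cov}(K_t,\mathbf 1\{K_t\ge k\})\le\min\{kp(k),\ (n_t-k+1)p(k-1),\ (h_t-k+1)p(k-1)\}.$$

*(iii) Moving a message of $h$ from $t$ to $a$ or $b$ increases $\bar M$ by an amount in $[0,T]$. Consequently, any move of one message changes $\bar M$ by at most $T$.*

*Proof.* Let $w_u(l)=\binom{n_u}{l}\theta^l/(h_u-l)!$ for $0\le l\le r_u:=\min(n_u,h_u)$. For a set $E$ of targets other than $a,b$, let $r_E=\sum_{u\in E}r_u$. For $L>r_E$, define
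$$\Psi_E(L)=\sum_{(l_u)_{u\in E}}\Big(L-1-\sum_ul_u\Big)!\prod_uw_u(l_u),\qquad \phi_E(L)=\frac{\Psi_E(L+1)}{\Psi_E(L)} .$$
Then $\Psi_E(L)=\int_0^\infty z^{L-r_E-1}f(z)\,dz$, where $f(z)=e^{-z}\prod_u\sum_lw_u(l)z^{r_u-l}$. Each polynomial factor is proportional to the Laguerre polynomial $L_{r_u}^{(|n_u-h_u|)}(-z/\theta)$, so its zeros are real and negative [18]. Thus $f$ is log-concave on $(0,\infty)$.

For an integrable log-concave $f$, the sequence $\frac1{i!}\int_0^\infty z^if(z)\,dz$, $i\ge0$, is log-concave [16], [17]. It follows that
$$\frac{\phi_E(L)}{L-r}\ \text{ is nonincreasing in }L>r,\quad\text{for every } r\ge r_E. \tag{4}$$
Indeed, the case $r=r_E$ is the cited fact, and $(L-r_E)/(L-r)$ is nonincreasing.

With $E=[T]\setminus\{a,b,t\}$, formula (1) gives
$$\phi(k)=\phi_E(N-k),\qquad \frac{p(k)}{p(k-1)}=\frac{\theta(n_t-k+1)(h_t-k+1)}{k\,\phi(k)} .\tag{5}$$
By (4), $\phi(k)/(n_t-k+1)$ is nondecreasing in $k$. If $h_a+h_b\ge1$, so is $\phi(k)/(h_t-k+1)$.

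*Part (i).* Passing from $K_t=k$ to $K_t=k-1$ biases the law of the other $K_u$ by $M$, and adds one to $M$. Therefore
$$\phi(k-1)=1+\mathbb E_\nu[M^2\mid h,K_t=k]/\phi(k)\ge\phi(k).$$
The monotonicity just noted gives $\phi(k-1)\le2\phi(k)$, which proves the second moment bound.

Now fix $u\in E$ and let $E'=E\setminus\{u\}$. Let $P$ and $P'$ be the laws of $K_u$ given $K_t=k$ and $K_t=k-1$. For $1\le l\le r_u$,
$$\frac{P'(l-1)}{P(l)}\ \propto\ l\cdot\frac{\phi_{E'}(N-k-l)}{n_u-l+1}\cdot\frac{\phi_{E'}(N-k-l+1)}{h_u-l+1}.$$
This is nondecreasing in $l$, by (4) with $r=N-k-n_u-1$ and with $r=N-k-h_u$. So $K_u+1$ under $P'$ stochastically dominates $K_u$ under $P$. Summing over $u$ gives $\phi(k-1)-\phi(k)\le1+|E|\le T$.

*Part (ii).* Suppose $W\ge0$ has law $P$ supported on an integer interval, on which $r(y)=(y+1)P(y+1)/P(y)$ is nonincreasing. Since $\mathbb E\,r(W)\le\mathbb EW$, for $y$ in the support we have
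$$\mathbb E[W;W\ge y]=yP(y)+\mathbb E[r(W);W\ge y]\le yP(y)+\mathbb EW\cdot P(W\ge y).$$
Hence $\operatorname{Cov}(W,\mathbf 1\{W\ge y\})\le yP(y)$. Summing over $y$ also gives $\operatorname{Var}W\le\mathbb EW$.

By (5) and the monotonicity after it, the hypothesis holds for $K_t$ and $h_t-K_t$. If $h_a+h_b\ge1$, it holds for $n_t-K_t$ as well. These three variables give the three bounds.

*Part (iii).* The move biases the posterior by $W=h_t-K_t$ and leaves the conditional laws given $K_t$ unchanged. This increases $W$ stochastically and raises its mean by $\operatorname{Var}W/\mathbb EW\le1$. Part (i) then gives the first claim. A move between $a$ and $b$ does not change $\bar M$, and any other move can be made through $a$. ∎

### D. Gain and loss of the optimal test

Let $A$ be the event $\{\Lambda(H^x)>e^\epsilon\}$, so that $\delta_x=\lambda\nu[X;A]$. By Lemma 2, $A$ is preserved when a message of $H^x$ moves to $a$ or away from $b$.

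Let $j$ be the number of entries of $x$ equal to $a$. Let $J$ count the truthful sources among them, and put $Z=j-J$. A *state* $\omega$ records $B$, $J$ and the bits $\xi_i$ of all other background sources. It is *misclassified* if it lies in exactly one of $A$ and $\{Y>0\}$. Its *cost* is then $|Y(\omega)|\nu(\omega)$, and otherwise its cost is zero.

Let $\Omega=\{B_a+B_b\ge1\}$. Outside $\Omega$, both $X$ and $Y$ are negative. Therefore
$$\frac{\delta_x-\delta_{x^0}}{\lambda}\le\mathrm{Gain}-\mathrm{Loss},\tag{6}$$
where $\mathrm{Gain}=\nu[X-Y;A\cap\Omega]$ and $\mathrm{Loss}$ is the total cost of the states in $\Omega$.

If $J\ge1$, let $\omega^t$ be the state with $J$ decreased by one and $B_t$ increased by one. By (1),
$$\frac{\nu(\omega^t)}{\nu(\omega)}=\frac{JM}{\theta(Z+1)(B_t+1)} .\tag{7}$$
The states $\omega$ and $\omega^a$ have the same $H^x$. The states $\omega$ and $\omega^c$ have the same $H^0$, and hence the same $Y$.

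Call $\omega\in\Omega$ *pivotal* if $J\ge1$, $\omega\in A$ and $\omega^c\notin A$. For any state with $J\ge1$, define
$$D(\omega)=\min\{J\nu(\omega),\ (Z+1)\nu(\omega^c),\ (B_c+1)\nu(\omega^c)\}.$$

**Lemma 5.** $\displaystyle \mathrm{Gain}\le2\eta\sum_{\omega\ {\rm pivotal}}D(\omega)$.

*Proof.* Condition on $H^0=h$ with $h_a+h_b\ge1$, and use Lemma 4 with $t=c$. Let $J'$ count the truthful sources with $x_i=b$, so that
$$H^x=h+J(e_a-e_c)+J'(e_b-e_c).$$
Given $K_c=k$, the truthful sources form a uniform $k$-subset of the $n_c$ sources, independently of $M$. Let $\pi_k$ be the resulting law of $(J,J')$, and let $\beta(k)$ be the probability of $A$.

The conditional gain is
$$\kappa\operatorname{Cov}\big(-\phi(K_c),\beta(K_c)\big)=\kappa\sum_{k\ge1}\operatorname{Cov}\big(-\phi(K_c),\mathbf 1\{K_c\ge k\}\big)\big(\beta(k)-\beta(k-1)\big).$$
By Lemma 4(i), each covariance in the sum lies between $0$ and $T\operatorname{Cov}(K_c,\mathbf 1\{K_c\ge k\})$.

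Delete a uniform member of the $k$-subset. By Lemma 2, this can leave $A$ only if the deleted source has target $a$. Thus $\beta(k)-\beta(k-1)$ is at most the sum, over pivotal $(J,J')$, of
$$\pi_k(J,J')\frac Jk=\pi_{k-1}(J-1,J')\frac{Z+1}{n_c-k+1}\le\pi_{k-1}(J-1,J').$$
Pair these three expressions with the three bounds of Lemma 4(ii), and undo the conditioning. The contribution of $(h,k,J,J')$ is at most
$$\eta\min\Big\{\sum J\nu(\omega),\ \sum(Z+1)\nu(\omega^c),\ \sum(B_c+1)\nu(\omega^c)\Big\},$$
where the sums run over the states with these four values.

Among those states, only $M$ varies in (7). Lemma 4(i) gives
$$\mathbb E_\nu\min\{1,M/\phi(k)\}=1-\tfrac12\,\mathbb E_\nu\big|M/\phi(k)-1\big|\ge\tfrac12 .$$
So the minimum of the sums is at most $2\sum D(\omega)$. ∎

## Appendix B: Proof of Theorem 1

If $j=0$, there is no pivotal state. Then (6), Lemma 5 and Lemma 3 give $\delta_x\le\delta_{\rm can}$.

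Otherwise, assume $x_1=a$. Pair each outcome $(\xi,B)$ having $\xi_1=1$ with the outcome obtained by setting $\xi_1=0$ and adding $e_a$ to $B$. These pairs are disjoint, and the two members have the same $H^x$. The second member has score $X+1-\kappa$ and $\nu$-measure $\mathbb P(\xi,B)\,\sigma/(\lambda(B_a+1))$.

Apply the inequality $[u+v]_+\le[u]_++[v]_+-\min\{[-u]_+,[v]_+\}$ to each pair in Lemma 1. Summing gives $\delta_x\le\delta_{\rm bl}-\Delta$. ∎

## Appendix C: Proof of Theorem 2

By Theorem 1, we may assume $x_1=a$. Condition (3) reads $\eta\le\eta_0\lambda^2\varrho$. Put
$$\mu=\frac{\mathbb EM}{T},\qquad s=\frac\gamma\lambda=\frac\eta\sigma=\gamma+\eta,\qquad \mathbb P_1=\mathbb P(\,\cdot\mid\xi_1=1),\qquad \alpha=\tfrac13\ln\big(1+\tfrac12e^{-\bar\epsilon}\big).$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\bar\epsilon$. We choose, in this order, a small $c_0$, a large $\Gamma$, a large integer $\mu_1$, and finally a small $\eta_0$. No hidden constant depends on $\eta_0$.

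We have $s\lesssim\lambda$. Indeed, $s\le2\gamma$ if $\lambda\ge1/2$, and $s\le2\eta$ otherwise.

### Step 1: Disposing of small pools

The test $\{B_a-e^\epsilon B_b>\kappa(d+1)\}$ is available under the canonical background and contains $\{X>0\}$. If it accepts an outcome with $X<0$, then $-X\le\kappa M$, $M>d+1$ and $\gamma B_b+\kappa M>1$. With $W=B_b+M/T$, we obtain
$$\delta_{\rm bl}-\delta_{\rm can}\le\lambda\eta\min\{\sigma n,\ \mathbb P(W>1/s)\}.$$

Suppose $\eta\mu\le1/8$. The event $\{B_a=B_b=0,\ M\le2T\mu\}$ has $\mathbb P_1$-probability at least $\frac12(1-2/T)^{2T\mu}\ge\frac12e^{-7\mu}$. On it, $X=-\kappa M$ and $X+1-\kappa\ge1/2$. Hence $\Delta\gtrsim\lambda^2\eta e^{-7\mu}$. By Theorem 1, there is a constant $c_1>0$ such that we are done whenever
$$\eta\mu\le\tfrac18\quad\text{and}\quad\min\{\sigma n,\ \mathbb P(W>1/s)\}\le c_1\lambda e^{-7\mu}.\tag{8}$$

The variable $W$ is a sum of independent terms in $[0,2]$ with total mean $2\mu$, so $\mathbb Ee^W\le e^{7\mu}$. If $s\mu\le c_0\le1/28$, then
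$$e^{7\mu}\,\mathbb P(W>1/s)\le\frac{e^{7\mu}(e^{7\mu}-1)}{e^{1/s}-1}\le\frac{7c_0}{2s\sinh(1/(2s))}\le28c_0s\lesssim c_0\lambda .$$
So (8) holds if $c_0$ is small. From now on we assume $s\mu>c_0$, and in particular $\mu\gtrsim1$.

If $\mu<\mu_1$, then $s\gtrsim1$. It follows that $\lambda\gtrsim1$, $\sigma\lesssim\eta_0$ and $\eta\mu\le1/8$. Using (8) again, we may assume that
$$\mu<\mu_1\ \Longrightarrow\ \sigma n\gtrsim1\ \text{ and }\ n\ge\mu_1+2 .\tag{9}$$
By (6) and Lemma 3, it remains to show that $\mathrm{Gain}\le\mathrm{Loss}$.

### Step 2: Locating unavoidable errors

Call $(\omega,\omega^a)$ a *conflict* if $Y(\omega)<0<Y(\omega^a)$. Its members have the same $H^x$, so one of them is misclassified. Distinct conflicts are disjoint.

A *cell* is a maximal set of states that differ only in $(B_a,B_b,B_c)$. The sum $L=B_a+B_b+B_c$ is constant on a cell. Write $Y=y(B_a,B_b)$ on a given cell. Lemma 4(iii) gives
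$$y(B_a+1,B_b)-y(B_a,B_b)\in[1-\eta,1].\tag{10}$$
When $B_c\ge1$, we also have $Y(\omega^a)=y(B_a+1,B_b)$.

Let $m$ be an integer nearest to $e^\epsilon$, and put $g=|e^\epsilon-m|\le1/2$. Then $g=\gamma=\lambda s$ if $m=1$, and $g=\varrho$ if $m\ge2$. By Lemma 4(iii), the shift $(B_a,B_b)\mapsto(B_a+m,B_b+1)$ changes $y$ by an amount in $[m-e^\epsilon-(m+1)\eta,\ m-e^\epsilon]$. For small $\eta_0$, all these changes have the same sign, and
$$g/2\ \le\ |y(B_a+m,B_b+1)-y(B_a,B_b)|\ \le\ g+(m+1)\eta\ \le\ 0.6 .\tag{11}$$

### Step 3: Bounding the atypical states

Call a state *typical* if $\mu\ge\mu_1$ and each of $B_a$, $B_b$, $B_c$, $M/T$ lies in $[\mu/\Gamma,\Gamma\mu]$. We prove that
$$\eta\sum_{\text{atypical}}D(\omega)\lesssim\eta_0\,\mathrm{Loss}.\tag{12}$$

Let $v=\min\{1,\lambda j,\sigma j\}$ and $p_0=\mathbb P_1(B_b=0)$. Under $\mathbb P_1$, each $B_t$ is a sum of independent Bernoulli variables with parameters at most $1/3$ and total mean in $[\mu-1,\mu]$. In particular, $p_0\ge e^{-3\mu/2}$. For $J\ge1$, exchangeability and (7) give
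$$\nu(\omega)=\frac{\lambda jT}{JM}\,\mathbb P_1(\omega),\qquad \nu(\omega^t)=\frac{\sigma j}{(Z+1)(B_t+1)}\,\mathbb P_1(\omega).\tag{13}$$

*Upper bound on the sum.* We have
$$\mathbb P_1(B_t<\mu/\Gamma)\le\Gamma^{\mu/\Gamma}\,\mathbb E_1\Gamma^{-B_t}\le p_0\exp\big(\mu(\ln\Gamma+\tfrac32)/\Gamma\big).$$
For large $\Gamma$, Chernoff bounds show that the four upper tails and the lower tail of $M$ have probability $O(e^{-2\mu})$; the last of these uses $T\ge3$. We can thus fix $\Gamma$ so that $\mathbb P_1(\text{atypical})\lesssim p_0e^{\alpha\mu/4}$. When $\mu<\mu_1$, this bound holds trivially.

By (13),
$$D(\omega)/\mathbb P_1(\omega)\le\min\{\lambda jT/M,\ \sigma j,\ \sigma j/(Z+1)\}.$$
For a positive integer $p$, comparison with rising factorials gives $\mathbb E(1+\mathrm{Bin}(l,q))^{-p}\le p!/((l+1)q)^p$. Apply this to $Z\sim\mathrm{Bin}(j-1,\sigma)$ and to $M-d-1\sim\mathrm{Bin}(n-2,\sigma)$, and also use $M\ge d+1$. The three terms in the minimum then have $L^p(\mathbb P_1)$ norms $O_p(\lambda j/\mu)$, $\sigma j$ and $O_p(1)$. Hölder's inequality with $p=\lceil6/\alpha\rceil$ yields
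$$\sum_{\text{atypical}}D(\omega)\lesssim v\,p_0\,e^{\alpha\mu/2}.\tag{14}$$

*Lower bound on the loss.* Let $\mathbb P_0=\mathbb P_1(\,\cdot\mid B_b=0)$. The senders remain independent under $\mathbb P_0$. We claim that
$$\mathbb P_0\big(L\ge\max\{\mu,\mu_1\}\big)\gtrsim1 .$$
If $\mu\ge\mu_1$, this follows from Chebyshev's inequality, since $2\mu-2\le\mathbb E_0L\le3\mu$.

If $\mu<\mu_1$, note that $L$ dominates both $\mathrm{Bin}(d+1,2/T)$ and $\mathrm{Bin}(n-2,2\sigma/T)$. When $d+1\ge\max\{\mu_1,T\mu/2\}$, the first has at least $\mu_1$ trials and mean $\gtrsim1$. Otherwise (9) gives $\sigma n\gtrsim T\mu$, and the second has these properties. Split the trials into $\mu_1$ nearly equal groups and require a success in each. This proves the claim.

By Markov's inequality, we may also require
$$L\lesssim\mu,\qquad M,\bar M\lesssim T\mu,\qquad J\lesssim1+\lambda j,\qquad Z+1\lesssim1+\sigma j,$$
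and keep $\mathbb P_0$-probability $\gtrsim1$. For $\bar M$, we use that $\mathbb E[\bar M/M]=1$ and $\mathbb EM=T\mu$ under $\mathbb P$. A sample of $\mathbb P_0$ is obtained from one of $\mathbb P$ by redrawing at most $\mu+1$ senders on average, and each redraw changes $\bar M$ by at most $T$.

Call a cell *good* if it contains a state with $J\ge1$ and $B_b=0$ that meets all these requirements. Within a cell, $(B_a,B_b,B_c)$ is multinomial with equal probabilities. Hence
$$\sum_{\text{good cells}}\mathbb P_1(\text{cell})\,(2/3)^L\gtrsim p_0 .\tag{15}$$

Fix a good cell. Lemma 4(iii) gives $\kappa\bar M\lesssim\eta L$ throughout it. Let $l=\lceil L/(2e^\epsilon+1)\rceil$. For one of the two values $B_b\in\{l,l+1\}$, we have $|y(i,B_b)|\ge g/4$ for all $i$. Indeed, if $|y(i,l)|<g/4$, then (11) gives $g/4\le|y(i+m,l+1)|\le0.725$. By (10), all other values at $l+1$ then have absolute value at least $1/4$.

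For this value of $B_b$, let $\omega$ be the state with the largest $B_a$ such that $y<0$. Then $(\omega,\omega^a)$ is a conflict in $\Omega$, and both members have $|Y|\ge g/4$. The counts of $\omega$ are
$$(B_a,B_b,B_c)=\frac{L}{2e^\epsilon+1}\,(e^\epsilon,1,e^\epsilon)+O(1)+O(\eta L),$$
where the $O(1)$ term does not depend on $\mu_1$. For large $\mu_1$ and then small $\eta_0$, each count is at most $\frac12e^{-2\alpha}L$. The entropy lower bound for multinomial coefficients gives
$$\mathbb P_1(\omega\mid\text{cell})\ge(L+1)^{-3}\big(\tfrac23e^{2\alpha}\big)^L\gtrsim(2/3)^Le^{\alpha\mu}.$$

By (13), both members of the conflict have measure $\gtrsim\mathbb P_1(\omega)\,v/\mu$. Moreover, $g\gtrsim\lambda\varrho s\gtrsim\lambda\varrho/\mu$. Summing over good cells with (15), we find
$$\mathrm{Loss}\gtrsim\lambda\varrho\,v\,p_0\,\mu^{-2}e^{\alpha\mu}\gtrsim\lambda\varrho\,v\,p_0\,e^{\alpha\mu/2}.$$
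Together with (14), this proves (12).

### Step 4: Simplifying the typical terms

Let $\mathcal P$ be the set of typical pivotal states. For $\omega\in\mathcal P$, put
$$R=\frac{\nu(\omega^c)}{\nu(\omega)},\qquad \underline\nu=\min\{\nu(\omega),\nu(\omega^c)\},\qquad G=\min\{J,Z+1,\mu\}\ge1 .$$
We claim that
$$\sum_{\text{pivotal}}D\ \lesssim\ \sum_{\text{atypical}}D+\sum_{\mathcal P}G\,\underline\nu .\tag{16}$$

By (7),
$$\frac{D(\omega)}{\nu(\omega)}=J\min\Big\{1,\ \frac{M}{\theta(B_c+1)},\ \frac{M}{\theta(Z+1)}\Big\}.$$
When $J\ge2$, this quantity changes by a factor of at most $4$ between $\omega$ and $\omega^a$. These two states have the same $H^x$, so one is pivotal if and only if the other is.

Fix a large constant $R_0$ and let $\omega\in\mathcal P$. There are three cases.

- If $R_0^{-1}\le R\le R_0$, then $D(\omega)\lesssim G\underline\nu$.
- If $R>R_0$ and $J=1$, then $D(\omega)\le\underline\nu$. If $R>R_0$ and $J\ge2$, then $\nu(\omega^a)/\nu(\omega)\asymp R$, so $D(\omega)\le\frac14D(\omega^a)$.
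- If $R<R_0^{-1}$ and $Z=0$, then $D(\omega)\le\underline\nu$. If $R<R_0^{-1}$ and $Z\ge1$, write $\omega=\tilde\omega^a$. Then $\nu(\omega)/\nu(\tilde\omega)\lesssim R$, so $D(\omega)\le\frac14D(\tilde\omega)$.

Each pivotal state appears at most twice with coefficient $1/4$. Summing and rearranging gives (16).

### Step 5: Charging the terms with large $G$

We show that, for a large constant $G_0$,
$$\sum_{\omega\in\mathcal P:\ G\ge G_0}G\,\underline\nu\lesssim\mathrm{Loss}.\tag{17}$$

Let $\mathbf u$ be the move that increases $B_a$ and $B_c$ by one and decreases $J$ by two. It moves one message of $H^x$ from $a$ to $c$. It also moves one message of $H^0$ from $c$ to $a$, so it raises $Y$ by at least $1/2$.

Let $\omega_t=\omega+t\mathbf u$ if $Y(\omega)\le0$, and $\omega_t=\omega^c-t\mathbf u$ otherwise. Put $y_0=|Y(\omega)|$. Since $\omega$ is pivotal, Lemma 2 shows the following.

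- For $t\le0$, the state $\omega_t$ is misclassified and $|Y|\ge y_0+|t|/2$.
- For $t\ge\max\{1,4y_0\}$, the state $\omega_t$ is misclassified and $|Y|\ge t/4$.

If $y_0\ge G/(200\Gamma)$, then $\omega_0$ alone costs $\gtrsim G\underline\nu$. Otherwise put $\ell=\lceil\max\{4y_0,\sqrt G\}\rceil$. For $G\ge G_0$ we have $2\ell\le G/(10\Gamma)$. The counts $J,Z,B_a,B_c,M$ therefore stay $\gtrsim G$ for $|t|\le2\ell$. By (1), the second differences of $\ln\nu(\omega_t)$ are $O(1/G)$ on this range.

If $\nu(\omega_t)$ is nondecreasing on $0\le t\le2\ell$, the states with $\ell\le t\le2\ell$ cost at least $\ell^2\nu(\omega_0)/4\ge G\underline\nu/4$.

Otherwise, some first difference on that interval is negative. All first differences on $[-\ell,0]$ are then at most $O(\ell/G)$. Since $G/\ell\le\ell$, we get $\nu(\omega_t)\gtrsim\nu(\omega_0)$ for $-G/\ell\le t\le0$. The cost of these states is
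$$\gtrsim\big(y_0G/\ell+G^2/\ell^2\big)\nu(\omega_0)\gtrsim G\underline\nu .$$

A line in direction $\mathbf u$ crosses the boundary of $A$ at most once. It is therefore used by at most two pivotal states. All states used have $B_b\ge1$ and lie in $\Omega$. This proves (17).

### Step 6: Charging the remaining terms

We show that
$$\eta\sum_{\mathcal P}\underline\nu\lesssim\eta_0^{1/4}\,\mathrm{Loss}.\tag{18}$$
Put $\tau=\eta_0^{-1/4}\eta$. One of $\omega$ and $\omega^c$ is always misclassified, and these pairs are disjoint. So the terms with $|Y(\omega)|\ge\tau$ contribute at most $(\eta/\tau)\,\mathrm{Loss}=\eta_0^{1/4}\,\mathrm{Loss}$.

For the other terms, put $\ell=\max\{1,\lfloor\sqrt{c_0/s}\rfloor\}$. Then $\ell^2\asymp1/s$ and $\ell\le\sqrt\mu$. We also have
$$\ell\big(g+(m+1)\eta\big)\le0.6,\qquad \tau\le\ell g/8 .\tag{19}$$
The first inequality is (11) when $\ell=1$. When $\ell\ge2$, we have $s\le c_0/4$ and $m=1$, so its left side is at most $2s\ell\le c_0$. For the second inequality, $\eta/(\ell g)\le\eta_0$ when $m\ge2$, while $\eta/(\ell g)\lesssim\sqrt{\sigma\eta}/\lambda\le\sqrt{\eta_0}$ when $m=1$.

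Fix $\omega\in\mathcal P$ with $|Y(\omega)|<\tau$. Let $\omega_t$ be obtained by adding $t(m,1,-m-1)$ to $(B_a,B_b,B_c)$. For $|t|\le\ell$, these counts remain $\asymp\mu$, because $\mu_1$ is large. The second differences of $\ln\nu(\omega_t)$ are thus $O(1/\mu)$. For at least one sign of $t$, it follows that $\nu(\omega_t)\gtrsim\nu(\omega)$ whenever $|t|\le\ell$.

Take $t$ of this sign with $\ell/2\le|t|\le\ell$. By (11) and (19),
$$\ell g/8\le|Y(\omega_t)|\le0.7 .$$
If $Y(\omega_t)<0$, then $(\omega_t,\omega_t^a)$ is a conflict by (10). If $Y(\omega_t)>0$, let $\omega'$ be obtained from $\omega_t$ by moving one pool message from $a$ to $c$. Then $(\omega')^a=\omega_t^c$, and $(\omega',\omega_t^c)$ is a conflict.

In either case, both members have $|Y|\ge\ell g/8$. By (1) and (7), their measures are $\gtrsim\nu(\omega)$ and $\gtrsim\nu(\omega^c)$ respectively. Summing over $t$, the conflicts assigned to $\omega$ cost
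$$\gtrsim g\ell^2\,\underline\nu\asymp(g/s)\,\underline\nu .$$

By (11), a line in this direction contains at most $1+4\tau/g$ states with $|Y|<\tau$. Each conflict is therefore used at most $2(1+4\tau/g)$ times, and all of them lie in $\Omega$. Hence
$$\eta\sum_{\omega\in\mathcal P:\ |Y|<\tau}\underline\nu\ \lesssim\ \frac{\eta s}{g}\Big(1+\frac\tau g\Big)\mathrm{Loss}.$$
If $m\ge2$, the coefficient is $O(\eta_0)$. If $m=1$, it equals $\frac\eta\lambda\big(1+\eta_0^{-1/4}\frac\sigma\lambda\big)\le2\eta_0^{3/4}$. This proves (18).

### Step 7: Combining the bounds

Lemma 5 and inequalities (12), (16), (17) and (18) give
$$\mathrm{Gain}\lesssim\eta_0^{1/4}\,\mathrm{Loss},$$
with a constant that depends only on $\bar\epsilon$. For small enough $\eta_0$, we obtain $\mathrm{Gain}\le\mathrm{Loss}$. By (6) and Lemma 3, $\delta_x\le\delta_{x^0}\le\delta_{\rm can}$ for every background $x$. Since the canonical background is itself admissible, $\delta^*=\delta_{\rm can}$. ∎
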